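# Generalized Nyström Regression with Nonsymmetric Kernels Can Need Exponentially Fewer Samples than Ridge Regression with Any Fixed Mercer Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Nyström kernel regression (GNKR) accepts kernels that are neither symmetric nor positive semi-definite. We show that this freedom has statistical value when one kernel must serve every input distribution. For each integer $k\ge2$ and all large $d$, we construct a class of at most $2^d$ smooth functions on $[0,1]^d$ and a smooth bounded nonsymmetric kernel. With bounded outputs, $n$ samples and $m\le n/2$ uniform centers, GNKR learns this class at rate $O(m^{-1/2+1/(2k)})$, uniformly in $d$ and in the distribution. On the same class, kernel ridge regression (KRR) with any Mercer kernel fixed before the distribution has constant worst-case error for $n$ up to order $2^{d/(4k)}/d$, even with its ridge parameter chosen in hindsight. The exponent $1/2$ is the threshold. If an estimator linear in the outputs attains the worst-case rate $n^{-1/2}$ on a finite class $\mathcal F$ bounded by $1/2$, then KRR with a suitable fixed kernel attains that rate up to a factor $O(\log|\mathcal F|)$. The analysis rests on a necessary and sufficient condition for distribution-free learning by GNKR. It also shows that, among bounded measurable kernels, the Mercer, symmetric and general ones form a strict hierarchy.

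## 1 Introduction

The Nyström method builds a predictor from the kernel sections at a subset of the inputs [18, 24]. Chen, Xia, Cai and Huang [7] argued that a reproducing kernel Hilbert space (RKHS) need not be the best hypothesis space. They introduced GNKR, which combines subsampling with an $\ell_2$ penalty on the coefficients and allows indefinite and nonsymmetric kernels. Their rates assume the decay of an approximation error $D(\lambda)$ that depends on the unknown input distribution $\rho_{\mathcal X}$. For fixed $\rho_{\mathcal X}$, this is exactly the approximation error of KRR with the Mercer kernel

$$\tilde K(x,x')=\int K(w,x)K(w,x')\,d\rho_{\mathcal X}(w).\tag{1}$$

Two basic questions therefore remain.

- *The value of general kernels.* Can GNKR learn something efficiently that KRR cannot learn efficiently with any Mercer kernel? Formula (1) suggests that it cannot. However, $\tilde K$ changes with the distribution while $K$ stays fixed.
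- *A substitute for Mercer's condition.* With a Mercer kernel, centers taken from the data suffice under every distribution. With a general kernel they may not. Which condition guarantees that they do?

We answer both questions in the distribution-free setting. The kernel may be designed for the target class, outputs are bounded, and error is measured in the worst case over distributions. The contributions are as follows.

- *An exponential separation with a sharp threshold.* For every $a<1/2$ we construct classes in dimension $d$ on which GNKR has the dimension-free rate $n^{-a}$, while KRR with any fixed Mercer kernel needs $2^{\Omega(d)}$ samples to reach a small constant error (Theorem 3). At $a=1/2$ no such separation exists for classes of the same size and range (Theorem 4).
- *An exact criterion.* One functional of signed measures decides whether a bounded kernel learns a class under all distributions (Theorems 1 and 2).
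- *A strict hierarchy.* Among bounded measurable kernels, symmetric kernels learn more classes than Mercer kernels, and nonsymmetric kernels learn more still. None learns the quadrants of the plane (Theorem 5).

## 2 Related Works

Coefficient regularization with general kernels was analyzed in [22, 23], and its Nyström version in [7, 14]. GNKR can also be viewed as a random feature method [19] whose features are drawn from $\rho_{\mathcal X}$. These analyses impose conditions on an integral operator defined by $\rho_{\mathcal X}$, and they do not give a separation from Mercer kernels. Nyström approximation of indefinite matrices [8, 16] is a related but different problem.

The closest work concerns similarity functions. Balcan and Blum [3] converted a good similarity function into a good kernel by means of random landmarks. Balcan, Blum and Srebro [4] proved an exponential separation in margin between similarity functions and kernels. Their separation fixes the distribution, uses an $\ell_1$ constraint, and needs about as many landmarks as there are targets. Ours holds for the $\ell_2$ algorithm of [7] under all distributions, with a number of centers independent of the size of the class. Our lower bound concerns the actual risk of KRR and places no bound on its kernel or on the norm of its predictor.

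Gaps between distribution-dependent and distribution-independent complexity measures are studied in [12, 21]. What is new here is that one fixed kernel, evaluated at randomly sampled centers, adapts to the distribution. Our hard classes use the counting method of Ben-David, Eiron and Simon [5]; see also [2]. Other borrowed ideas are credited where they are used.

## 3 Generalized Nyström Kernel Regression

Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$, so that the excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. Let $\pi$ denote clipping to $[-1,1]$. The letters $c,C$ denote positive absolute constants.

Let $K:\mathcal X\times\mathcal X\to[-1,1]$ be measurable, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample. Choose centers $\bar x_1,\dots,\bar x_m$ uniformly without replacement from the $n$ inputs. GNKR returns $f_{\mathbf z}=\sum_j\alpha_jK(\bar x_j,\cdot)$, where $\alpha$ minimizes

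$$\frac1n\sum_{i=1}^n\Big(y_i-\sum_{j=1}^m\alpha_jK(\bar x_j,x_i)\Big)^2+\lambda m\|\alpha\|_2^2.\tag{2}$$

Comparison with $\alpha=0$ gives

$$\|\alpha\|_1\le\sqrt m\,\|\alpha\|_2\le\lambda^{-1/2}.\tag{3}$$

With $Lu(x)=\int K(w,x)u(w)\,d\rho_{\mathcal X}(w)$, the approximation error is

$$D(\lambda)=\inf_u\big\{\|Lu-f_\rho\|_\rho^2+\lambda\|u\|_\rho^2\big\}.$$

Let $\mathcal F$ be a class of measurable functions bounded by $1$. The *worst-case risk* of an estimator $\hat f$ on $\mathcal F$ is the supremum of $\mathbb E\|\hat f-f_\rho\|_\rho^2$ over all $\rho$ with $f_\rho\in\mathcal F$. We say that $K$ *learns* $\mathcal F$ if the worst-case risk of $f_{\mathbf z}$ can be made arbitrarily small by the choice of $n,m,\lambda$.

By a Mercer kernel we mean any symmetric positive semi-definite kernel. We compare GNKR with the following estimators.

**Definition 1** *Let $G$ be a Mercer kernel, $\mathbf G=(G(x_i,x_j))_{i,j}$ and $Y=(y_i)_i$. A spectral method returns $\hat f_t=\sum_i(g_t(\mathbf G)Y)_i\,G(x_i,\cdot)$ for a parameter $t>0$, where for all $s\ge0$*

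$$(1-sg_t(s))^2\le\frac{2t}{s+t},\qquad s\,g_t(s)^2\le\frac1t.$$

KRR is the case $g_t(s)=1/(s+t)$. Scheme (2) with $m=n$ is the case $g_t(s)=s/(s^2+t^2)$ with $t=n\sqrt\lambda$. Spectral cut-off and gradient flow also qualify.

## 4 Learning Theory Analysis

This section states the criterion and then the separation. All proofs are in the Appendix.

**Definition 2** *For a finite signed measure $\mu$ with total variation $\|\mu\|$, put $\mu(f)=\int f\,d\mu$ and $K\mu(w)=\int K(w,x)\,d\mu(x)$. The absolute energy of $\mu$ and the modulus of $\mathcal F$ are*

$$Q(\mu)=\int|K\mu|\,d|\mu|,\qquad \omega(t)=\sup\{|\mu(f)|:\ f\in\mathcal F,\ \|\mu\|\le1,\ Q(\mu)\le t\}.$$

We always have $Q(\mu)\ge\iint K\,d\mu\,d\mu$. Hence the unit ball of the RKHS of a Mercer kernel has $\omega(t)\le\sqrt t$. A skew-symmetric part of $K$ contributes nothing to the double integral, but it can contribute to $Q$.

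Capacity is measured by

$$\mathcal N(\lambda)=\sup\sum_l\frac{s_l^2}{s_l^2+\lambda ab}\le\frac1\lambda .$$

Here $s_l$ are the singular values of $(K(w_j,x_i))_{i\le b,\,j\le a}$, and the supremum is over all $a,b$ and all choices of points.

**Theorem 1** *For every $\rho$ with $f_\rho\in\mathcal F$, we have $D(\lambda)\le\omega(\sqrt\lambda)^2$. If $1\le m\le n/2$ and $\lambda n\ge1$, then*

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\Big[\Big(1+\frac1{m\lambda}\Big)\omega(\sqrt\lambda)^2+\frac{\mathcal N(\lambda)}n\Big].$$

**Theorem 2** *(a) For all $n,m,\lambda$, and any rule for selecting centers among the inputs, the worst-case risk of $f_{\mathbf z}$ is at least $\omega(0+)^2$. Moreover, $K$ learns $\mathcal F$ if and only if $\omega(0+)=0$.*

*(b) Let $0<\beta\le1/2$. If $D(\lambda)\le A\lambda^\beta$ for all $\lambda>0$ and all $\rho$ with $f_\rho\in\mathcal F$, then $\omega(t)^2\le4At^{2\beta}$ for all $t>0$.*

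Thus, for $\beta\le1/2$, the approximation condition of [7] holds uniformly over distributions exactly when $\omega(t)=O(t^\beta)$. Part (a) shows that no sampling strategy, including column-norm sampling, repairs a kernel that fails the criterion.

We now state the main result.

**Theorem 3** *Let $k\ge2$ be an integer, let $d\ge d_0(k)$, and put $n_d=c\,2^{d/(4k)}/d$. There are a $C^\infty$ kernel $K$ on $[0,1]^d$ with $|K|\le1$ and a class $\mathcal F$ of at most $2^d$ smooth functions $[0,1]^d\to[0,\frac12]$ with the following properties.*

*(a) For $1\le m\le n/2$, $\lambda=1/m$ and every $\rho$ with $f_\rho\in\mathcal F$,*

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\,2^k\,m^{-\frac12+\frac1{2k}}.$$

*(b) For every Mercer kernel $G$ and every $n\le n_d$, there is a $\rho$ with $f_\rho\in\mathcal F$ on which every spectral method based on $G$ satisfies*

$$\mathbb E\inf_{t>0}\|\pi(\hat f_t)-f_\rho\|_\rho^2\ge c.$$

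*(c) For every Mercer kernel $G$ with $|G|\le1$, there is a $\rho$ with $f_\rho\in\mathcal F$ on which clipped GNKR based on $G$ has excess risk at least $c$, for all $n,m$ and all $\lambda\ge1/n_d$.*

Clipping never increases the error, so (b) and (c) also hold without it. The Lipschitz constants of $K$ and of the targets do not depend on $d$.

On the vertices of the cube the kernel has a simple form. Each target is half the indicator of a set $e_\ell$ from a family with no short cycles. After ordering the vertices arbitrarily, we take

$$K(w,x)=\mathbf 1\{w=x\}+\sum_\ell\operatorname{sign}(x-w)\,\mathbf 1\{w,x\in e_\ell\},\tag{4}$$

where the sign refers to the chosen order.

With $m=\lfloor n/2\rfloor$ and $k$ large, Theorem 3 gives an exponential separation at any rate $n^{-a}$ with $a<1/2$. The next theorem rules out the endpoint. Call an estimator *linear* if it has the form $\sum_iy_ia_i(\cdot)$, where the functions $a_i$ depend only on the inputs and on independent randomness. GNKR with a prescribed $\lambda$ is linear for every kernel and every sampling rule that ignores the outputs.

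**Theorem 4** *Let $\mathcal F$ be a finite class of functions bounded by $1/2$, and let $A\ge1$. Suppose that for every $n$ some linear estimator has worst-case risk at most $An^{-1/2}$ on $\mathcal F$. Then there is one Mercer kernel with which KRR, suitably tuned, has worst-case risk at most $CA\log(2|\mathcal F|)\,n^{-1/2}$ for every $n$. The kernel is continuous if the members of $\mathcal F$ are.*

For $|\mathcal F|\le2^d$ the loss is only $O(d)$. Two features distinguish these results from earlier analyses.

- *Learning model.* The kernel is fixed before the distribution. The Mercer kernel in Theorem 3(b) may depend on $\mathcal F$ and $n$, but it is not learned from the data. This restriction is unavoidable, since GNKR is itself KRR with an empirical version of (1). Theorem 3 makes no claim about subsampled Mercer kernels with $\lambda<1/n_d$.
- *Analysis technique.* The upper bound replaces operator assumptions by an inequality for $Q$, proved by propagating an estimate outward from the target set. The lower bound shows that a spectral method either stays in a small function class or fits the noise.

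## 5 Comparison of Kernel Families

The criterion also separates the roles of indefiniteness and asymmetry. In this section kernels are measurable and bounded by $1$, and need not be continuous.

**Theorem 5** *(a) There is a class of indicator functions on a countable set that is learned by a symmetric kernel and by no Mercer kernel.*

*(b) The thresholds $\mathbf 1\{x\ge a\}$ on $[0,1]$ are learned by $K(w,x)=\mathbf 1\{w\le x\}$, with $\omega(t)\le\sqrt{2t}$. Every symmetric kernel has $\omega(0+)\ge1/2$ on this class.*

*(c) On the quadrants $\mathbf 1\{x_1\ge a_1,\ x_2\ge a_2\}$ in $[0,1]^2$, every kernel has $\omega(0+)\ge1/4$.*

Table 1: Whether some kernel of each family learns the class.

| Class | Mercer | Symmetric | General |
|---|---|---|---|
| Class of Theorem 5(a) | no | yes | yes |
| Thresholds | no | no | yes |
| Quadrants | no | no | no |

The kernel in (b) gives the one-dimensional step basis of highly adaptive ridge regression [20]. Quadrants have VC dimension two, so (c) shows that general kernels do not reach every learnable class.

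## 6 Conclusion

Removing Mercer's condition can reduce distribution-free sample complexity exponentially relative to KRR. This is possible at every polynomial rate slower than $n^{-1/2}$, and impossible at $n^{-1/2}$ in the sense of Theorem 4. The absolute energy decides which classes a given kernel learns. Our separating classes come from a probabilistic construction, and the bound approaches $n^{-1/2}$ only when $m$ is nearly linear in $n$. Explicit classes, and the same rate with about $\sqrt n$ centers, remain open.

## Appendix

### A Proofs of Theorems 1 and 2

We begin with a leave-one-out bound in the spirit of [15].

**Lemma 1** *Let $0\le m\le n/2$ and $\lambda n\ge1$. Let $\varphi:\mathcal X\to\mathbb R^p$ satisfy $\|\varphi\|\le1$; it may depend on $x_1,\dots,x_m$. Let $\hat f=\langle\hat\theta,\varphi\rangle$ minimize the mean squared error on $\mathbf z$ plus $\lambda\|\theta\|^2$. Draw one more sample, let $\Phi$ have rows $\varphi(x_1),\dots,\varphi(x_{n+1})$, and put*

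$$\mathbf f=(f_\rho(x_i))_{i\le n+1},\qquad H=\Phi(\Phi^T\Phi+\lambda nI)^{-1}\Phi^T,\qquad B=\min_\theta\{\|\Phi\theta-\mathbf f\|^2+\lambda n\|\theta\|^2\}.$$

*Then $\mathbb E\|\hat f-f_\rho\|_\rho^2\le(16\,\mathbb EB+48\,\mathbb E\operatorname{tr}H)/n$.*

*Proof.* Put $\Delta=H(y_i)_{i\le n+1}-\mathbf f$. Given the inputs, the outputs are independent with variance at most $1$. Since $0\preceq H\preceq I$, the conditional mean of $\|\Delta\|^2$ is at most

$$\mathbf f^T(I-H)\mathbf f+\operatorname{tr}H=B+\operatorname{tr}H.$$

Let $h=H_{n+1,n+1}$, so that $h\le1/(1+\lambda n)\le1/2$. The Sherman–Morrison formula gives

$$\hat f(x_{n+1})-f_\rho(x_{n+1})=\frac{\Delta_{n+1}-h\,(y_{n+1}-f_\rho(x_{n+1}))}{1-h}.$$

The square of the right side is at most $(2|\Delta_{n+1}|+4h)^2\le8\Delta_{n+1}^2+16h$. The samples $m+1,\dots,n+1$ are exchangeable, and there are at least $n/2$ of them. Averaging over them proves the claim. ∎

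**Proof of Theorem 1.** Solving the quadratic problem that defines $D$ gives

$$D(\lambda)=\lambda\langle f_\rho,(LL^*+\lambda)^{-1}f_\rho\rangle_\rho=\sup\big\{\langle f_\rho,h\rangle_\rho^2:\ \|h\|_\rho^2+\lambda^{-1}\|L^*h\|_\rho^2\le1\big\}.\tag{5}$$

For a feasible $h$, put $\mu=h\rho_{\mathcal X}$. Then $K\mu=L^*h$, $\|\mu\|\le1$ and $Q(\mu)\le\|h\|_\rho\|L^*h\|_\rho\le\sqrt\lambda$. Hence $D(\lambda)\le\omega(\sqrt\lambda)^2$.

By symmetry we may take the centers to be $x_1,\dots,x_m$. Apply Lemma 1 with $\varphi(x)=m^{-1/2}(K(x_j,x))_{j\le m}$ and $\theta=\sqrt m\,\alpha$. Since $n\ge(n+1)/2$, we have $\operatorname{tr}H\le2\mathcal N(\lambda)$.

To bound $B$, fix $u$ and use the stepping stone function $g=\frac1m\sum_ju(x_j)K(x_j,\cdot)$ of [7]. Its coefficient vector has $\mathbb E\|\theta\|^2=\|u\|_\rho^2$. For $i>m$,

$$\mathbb E(g(x_i)-f_\rho(x_i))^2\le\|Lu-f_\rho\|_\rho^2+\|u\|_\rho^2/m.$$

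For $i\le m$, replacing the $i$th center by an independent copy changes $g(x_i)$ by a quantity of mean square at most $4\|u\|_\rho^2/m^2$. So for every $i$ the left side is at most $2\|Lu-f_\rho\|_\rho^2+10\|u\|_\rho^2/m$. Optimizing over $u$ gives $\mathbb EB\le Cn(1+\frac1{m\lambda})D(\lambda)$. ∎

**Proof of Theorem 2.** (a) Suppose that $\omega_0=\omega(0+)>0$, and let $0<t<\omega_0/2$. Choose $f\in\mathcal F$ and $\mu$ with $\|\mu\|\le1$, $Q(\mu)\le t$ and $|\mu(f)|\ge\omega_0-t$. Then $\|\mu\|\ge\omega_0/2$. Take $\rho_{\mathcal X}=|\mu|/\|\mu\|$ and $y=f(x)$. By (3),

$$\mathbb E|\mu(f_{\mathbf z})|\le\lambda^{-1/2}\,\mathbb E\max_{i\le n}|K\mu(x_i)|\le\frac{2nt}{\omega_0\sqrt\lambda}.$$

Also $\|f-f_{\mathbf z}\|_\rho\ge|\mu(f)|-|\mu(f_{\mathbf z})|$. Apply Jensen's inequality and let $t\to0$ to get the lower bound. Conversely, if $\omega(0+)=0$, apply Theorem 1 with $\lambda=1/m$ and $n=m^2$, and let $m\to\infty$.

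(b) Let $f\in\mathcal F$, $\|\mu\|=1$ and $t>Q(\mu)$. Take $y=f(x)$ and

$$d\rho_{\mathcal X}=\frac{d|\mu|}{Z(|K\mu|+t)}.$$

The normalizing constant satisfies $1/(2t)\le Z\le1/t$, the lower bound by Jensen's inequality. For $h=d\mu/d\rho_{\mathcal X}$,

$$\|h\|_\rho^2=Z(Q(\mu)+t)\le2,\qquad\|L^*h\|_\rho^2\le Q(\mu)/Z\le2t^2.$$

By (5), $\mu(f)^2\le4D(t^2)\le4At^{2\beta}$. Let $t\downarrow Q(\mu)$. By homogeneity, $\mu(f)^2\le4A\,Q(\mu)^{2\beta}\|\mu\|^{2-4\beta}$ for every $\mu\ne0$. The claim follows since $\beta\le1/2$. ∎

### B The kernel of a set system without short cycles

Let $V$ be a finite ordered set and let $(e_\ell)$ be an indexed family of subsets. Its *incidence graph* joins $x$ to $\ell$ when $x\in e_\ell$. Throughout this section that graph has no cycle of length at most $4k$, and $K$ is given by (4). Two points share at most one set, so $|K|\le1$.

**Lemma 2** *If $\|\mu\|\le1$ and $Q(\mu)\le t\le1$ with $t>0$, then $\mu(e_\ell)^2\le5\cdot2^k\,t^{1-1/k}$ for every $\ell$.*

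*Proof.* Write $\mu_x=\mu(\{x\})$. For a set $e$ of the family and $x\in e$, put $a_e(x)=\sum_{z\in e}\operatorname{sign}(z-x)\mu_z$. Since $K-I$ is skew-symmetric,

$$K\mu(x)=\mu_x+\sum_{e\ni x}a_e(x),\qquad\sum_x\mu_x^2=\sum_x\mu_xK\mu(x)\le t.\tag{6}$$

Let $\chi_\tau(a)=\min\{|a|,\tau\}$. This function is even, subadditive and $1$-Lipschitz.

*Step 1: one set.* For $z\in e$, let $J_z$ be the segment from $a_e(z)+\mu_z$ to $a_e(z)-\mu_z$. Taken in increasing order of $z$, these segments form a continuous path in $\mathbb R$ from $\mu(e)$ to $-\mu(e)$. The Lipschitz property gives

$$\int_{J_z}\chi_\tau\le2|\mu_z|\chi_\tau(a_e(z))+\mu_z^2 .$$

The path covers $[-|\mu(e)|,|\mu(e)|]$, so

$$\mu(e)^2\le\sum_{z\in e}\big(2|\mu_z|\chi_1(a_e(z))+\mu_z^2\big).\tag{7}$$

Now fix $x\in e$. Delete $J_x$ and reflect the preceding segments through $0$. The resulting segments connect $-a_e(x)-\mu_x$ to $a_e(x)-\mu_x$ by way of $-\mu(e)$. They therefore cover an interval of length $2|a_e(x)|$ centered at $-\mu_x$. On one half of this interval, $\chi_\tau\ge\chi_\tau(\mu_x)$. Hence

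$$|a_e(x)|\,\chi_\tau(\mu_x)\le\sum_{z\in e\setminus\{x\}}\big(2|\mu_z|\chi_\tau(a_e(z))+\mu_z^2\big).\tag{8}$$

*Step 2: propagation.* The ball of radius $2k-1$ about $\ell$ in the incidence graph is a tree, which we root at $\ell$. For $0\le j\le k-1$, let $V_j$ be the points at distance $2j+1$. For $x\in V_j$, let $e(x)$ be its parent set. Put

$$\Lambda=t^{-1/k},\qquad\tau_j=\Lambda^{-j},\qquad P_j=\sum_{x\in V_j}|\mu_x|\,\chi_{\tau_j}(a_{e(x)}(x)).$$

For $x\in V_j$ with $j\le k-2$, let $b_x$ be the sum of $a_e(x)$ over the child sets $e$ of $x$. By (6),

$$\chi_{\tau_j}(a_{e(x)}(x))\le|K\mu(x)|+|\mu_x|+\chi_{\tau_j}(b_x).$$

Moreover,

$$|\mu_x|\chi_{\tau_j}(b_x)\le\Lambda\mu_x^2+|b_x|\chi_{\tau_{j+1}}(\mu_x).$$

Indeed, the first term on the right suffices if $|b_x|\le\Lambda|\mu_x|$, and the second suffices otherwise.

Apply (8) to each child set. Every point of $V_{j+1}$ occurs exactly once, so

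$$\sum_{x\in V_j}|b_x|\chi_{\tau_{j+1}}(\mu_x)\le2P_{j+1}+t.$$

Together these estimates give $P_j\le2P_{j+1}+(\Lambda+3)t\le2P_{j+1}+4\Lambda t$. Also $P_{k-1}\le\tau_{k-1}=\Lambda t$. Therefore $P_0\le(5\cdot2^{k-1}-4)\Lambda t$, and (7) yields $\mu(e_\ell)^2\le2P_0+t\le5\cdot2^k\Lambda t$. ∎

**Lemma 3** *For $0<\lambda\le1$, $\mathcal N(\lambda)\le C\lambda^{-1/2-1/(2k)}$.*

*Proof.* Fix the two tuples of points in the definition of $\mathcal N$, and let $p$ be the average of their empirical distributions. If $K-K_1$ has rank at most $r$, then Weyl's inequalities bound the sum defining $\mathcal N$ by

$$r+\frac4\lambda\sum_{w,x}p_wp_xK_1(w,x)^2.\tag{9}$$

Put $\delta=\sqrt\lambda$ and call $x$ *light* if $p_x<\delta$. Let $p'(A)$ be the mass of the light points of $A$, and define

$$W=\sum_\ell\ \sum_{x\in e_\ell\text{ light}}p_x\min\{p'(e_\ell\setminus\{x\}),\delta\}.$$

*Step 1: $W\le16\delta^{1-1/k}$.* Select each light $x$ independently with probability $p_x/\delta$. The number $s$ of selected points has $\mathbb Es^2\le2\delta^{-2}$. Let $T$ count the pairs $(x,\ell)$ such that $x\in e_\ell$ is selected and $e_\ell$ has another selected point. Since $1-e^{-a}\ge\frac12\min\{a,1\}$, we have $\mathbb ET\ge W/(2\delta^2)$.

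Join the selected points of each $e_\ell$ by a path. This gives a simple graph on $s$ vertices with at least $T/2$ edges. It has no cycle of length at most $2k$. Such a cycle could not lie in one path, and merging consecutive edges from the same set would give a closed non-backtracking walk of length at most $4k$ in the incidence graph.

By the Moore bound, a graph on $s$ vertices without such cycles has at most $s^{1+1/k}+s$ edges. Hence $\mathbb ET\le4\,\mathbb Es^{1+1/k}\le8\delta^{-1-1/k}$, which proves the bound on $W$.

*Step 2: a low-rank approximation.* Partition the light points of each $e_\ell$ into blocks. If $p'(e_\ell)<2\delta$, use one block. Otherwise use at most $2p'(e_\ell)/\delta$ order intervals, each of mass less than $2\delta$. In the latter case $e_\ell$ contributes exactly $\delta p'(e_\ell)$ to $W$.

Let $K_1$ keep the entries of $K$ for which $w$ and $x$ are light and are either equal or in a common block. Then

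$$\sum_{w,x}p_wp_xK_1(w,x)^2\le\delta+2W.$$

The matrix $K-K_1$ consists of the rows and columns of at most $1/\delta$ points that are not light, plus one blockwise constant matrix for each subdivided set. Its rank is at most $2/\delta+2W/\delta^2$. So (9) is at most $6/\delta+10W/\delta^2$, and Step 1 completes the proof. ∎

### C Proof of Theorem 3

We use Warren's theorem in the form given in [1]: if $M\ge v$, then $M$ polynomials of degree at most $2$ in $v$ real variables take at most $(16eM/v)^v$ sign patterns in $\{-1,0,1\}^M$.

**Lemma 4** *Let $|V|=N\ge N_0(k)$ and $R=\lfloor N^{1/(4k)}/(100\log N)\rfloor$. There are sets $e_\ell\subset B_\ell\subset V$, $1\le\ell\le N$, such that the incidence graph of $(B_\ell)$ has no cycle of length at most $4k$ and the following holds. Let $U\subset\mathbb R^V$ be any subspace of dimension at most $R/4$, let $\psi$ be any map from $V$ into the unit ball of a Hilbert space, and put*

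$$\mathcal G=\{u+\langle\theta,\psi\rangle:\ u\in U,\ \|\theta\|^2\le R/4096\}.$$

*Then at least two indices $\ell$ are hard for $\mathcal G$. This means that $B_\ell\ne\emptyset$ and that every $h\in\mathcal G$ has $|h-\frac12\mathbf 1_{e_\ell}|\ge\frac18$ on at least $|B_\ell|/16$ points of $B_\ell$.*

*Proof.* Take a random $N\times N$ bipartite graph with edge probability $N^{-1+1/(4k)}$. It has on average $N^{1+1/(4k)}$ edges and at most $2kN$ cycles of length at most $4k$. Delete an edge from each such cycle. For some outcome, $M\ge\frac12N^{1+1/(4k)}$ edges remain. Let $(B_\ell)$ be the family with this incidence graph.

Give the edges independent uniform signs. The entries of a matrix of rank at most $R$ are quadratic in $2NR\le M$ variables, so such matrices have at most $(16eN^2)^{2NR}<e^{M/8}$ sign patterns on the edges. By Hoeffding's inequality, a fixed pattern agrees with the random signs on more than $3M/4$ edges with probability at most $e^{-M/8}$. We can therefore fix the signs so that every matrix of rank at most $R$ fails to match them on at least $M/4$ edges. Let $e_\ell$ be the points joined to $\ell$ by positive edges.

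Given $\mathcal G$, choose $h_\ell=u_\ell+\langle\theta_\ell,\psi\rangle\in\mathcal G$ minimizing the number $b_\ell$ of points in $B_\ell$ with error at least $1/8$. Let $\Gamma$ be a Gaussian matrix with $r=\lfloor R/2\rfloor$ rows and entry variance $1/r$, acting on the span of the vectors involved. Then $\langle\Gamma\theta_\ell,\Gamma\psi(x)\rangle$ has mean $\langle\theta_\ell,\psi(x)\rangle$ and variance at most $2\|\theta_\ell\|^2/r\le1/512$. By Chebyshev's inequality, some $\Gamma$ gives a deviation of at least $1/8$ on at most $M/8$ edges.

For this $\Gamma$, the matrix

$$u_\ell(x)+\langle\Gamma\theta_\ell,\Gamma\psi(x)\rangle-\tfrac14$$

has rank at most $R$. It has the correct sign wherever both errors are below $1/8$. Hence $\sum_\ell b_\ell\ge M/8$. Indices that are not hard contribute at most $M/16$ to this sum. Each hard index contributes at most $N<M/16$, so there are at least two. ∎

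**The construction and part (a).** Apply Lemma 4 to $V=\{0,1\}^d$, and take $c$ small enough that $n_d\le R/10^6$. Let $K_V$ be the kernel (4) of $(e_\ell)$. Fix a smooth radial function $\zeta$ with $0\le\zeta\le1$, $\zeta(0)=1$ and support in the ball of radius $1/3$. Define

$$K(w,x)=\sum_{u,v\in V}K_V(u,v)\,\zeta(w-u)\,\zeta(x-v),\qquad f_\ell=\frac12\sum_{v\in e_\ell}\zeta(\cdot-v),$$

and let $\mathcal F=\{f_\ell\}$. The translates of $\zeta$ have disjoint supports, so $|K|\le1$ and $0\le f_\ell\le1/2$.

For a measure $\mu$ on the cube, put $\nu_v=\int\zeta(x-v)\,d\mu(x)$. Then $\|\nu\|\le\|\mu\|$, $\mu(f_\ell)=\frac12\nu(e_\ell)$, and

$$Q_K(\mu)=\sum_u|K_V\nu(u)|\int\zeta(w-u)\,d|\mu|(w)\ge Q_{K_V}(\nu).$$

Lemma 2 gives $\omega(t)^2\le C2^kt^{1-1/k}$ for $t\le1$. Every matrix of values of $K$ is a matrix of values of $K_V$ multiplied on both sides by diagonal contractions, so Lemma 3 also holds for $K$. Theorem 1 with $\lambda=1/m$ now gives (a).

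**Part (c).** Let $\varphi(x)=G(x,\cdot)$ be the feature map into the RKHS of $G$. By (3), the GNKR predictor has squared RKHS norm at most $1/\lambda\le R/4096$. Apply Lemma 4 with $U=\{0\}$ and $\psi=\varphi$. For a hard index $\ell$, take $\rho_{\mathcal X}$ uniform on $B_\ell$ and $y=f_\ell(x)$. An error of at least $1/8$ remains at least $1/8$ after clipping, so the excess risk is at least $1/1024$.

**Part (b).** Again let $\varphi$ be the feature map of $G$. If $\varphi(V)$ spans fewer than $400n$ dimensions, then all predictors restricted to $V$ lie in one space of dimension at most $R/4$. The argument for (c) then applies with this space as $U$.

Otherwise we use a maximal-volume argument [9]. Choose $S^*\subset V$ of size $400n$ with the largest Gram determinant. Let $v>0$ be the least squared distance from one of the vectors $\varphi(x)$, $x\in S^*$, to the span of the others. Let $P$ be the orthogonal projection onto a span attaining this minimum. Exchanging a point of $S^*$ cannot increase the determinant, so

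$$\|(I-P)\varphi(x)\|^2\le v\qquad\text{for all }x\in V.$$

Apply Lemma 4 with $U=\{x\mapsto\langle\theta,P\varphi(x)\rangle\}$ and $\psi=(I-P)\varphi/\sqrt v$. The sets $B_\ell$ of two hard indices share at most one point. Hence, for one hard index $\ell$, there is $S\subset S^*\setminus B_\ell$ with $|S|=200n$. Put $\eta=1/200$ and $t_*=\eta v$. Let

$$\rho_{\mathcal X}=(1-\eta)\,\mathrm{Unif}(S)+\eta\,\mathrm{Unif}(B_\ell),$$

and let $y\in\{-1,1\}$ have conditional mean $f_\ell(x)$.

*Parameters $t\ge t_*$ underfit.* By Definition 1, $\hat f_t$ has squared RKHS norm at most $n/t\le200n/v$. Since $200n\le R/4096$, its restriction to $V$ belongs to $\mathcal G$. Its clipped excess risk is therefore at least $\eta/1024$, for every sample.

*Parameters $t<t_*$ fit the noise.* Let $J$ be the set of indices $i$ such that $x_i$ lies in $S$ and occurs only once in the sample. Then $\mathbb E(n-|J|)\le2\eta n$. Put $T=t_*(\mathbf G+t_*I)^{-1}$.

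Each diagonal entry of $(\mathbf G_{JJ})^{-1}$ is the reciprocal of a squared distance to a span of other vectors from $\varphi(S^*)$, so it is at most $1/v$. By eigenvalue interlacing,

$$\operatorname{tr}T\le t_*\operatorname{tr}(\mathbf G_{JJ})^{-1}+n-|J|\le\eta n+n-|J|.$$

Since $0\preceq T\preceq I$ and $f_\ell$ vanishes on $S$,

$$\mathbb E\,Y^TTY\le\mathbb E\operatorname{tr}T+\mathbb E(n-|J|)\le5\eta n.$$

For all $t<t_*$ simultaneously, Definition 1 gives $\sum_i(y_i-\hat f_t(x_i))^2\le2Y^TTY$. So at least $|J|-8Y^TTY$ indices in $J$ satisfy $|\hat f_t(x_i)|\ge1/2$.

The nonnegative variable $n-|J|+8Y^TTY$ has mean at most $42\eta n=0.21n$. With probability greater than $1/2$, it is at most $n/2$. On that event, every $\pi(\hat f_t)$ with $t<t_*$ has error at least $1/2$ at $n/2$ or more distinct points of $S$. Its excess risk is then at least $(1-\eta)/1600$.

The two ranges of $t$ together give $\mathbb E\inf_t\|\pi(\hat f_t)-f_\rho\|_\rho^2\ge\eta/2048$. ∎

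### D Proof of Theorem 4

Fix a finitely supported $\rho_{\mathcal X}$ and a probability vector $q$ on $\mathcal F$. Let $\sigma_j$ be the nonzero singular values of the matrix

$$\big(\sqrt{q_f}\,f(x)\sqrt{\rho_{\mathcal X}(x)}\big)_{f,x}.$$

There are at most $|\mathcal F|$ of them, and each is at most $1/2$. We first bound their sum, using the convexity argument of [17].

The operator $\sum_fq_f\,f\otimes f$ on $L^2(\rho_{\mathcal X})$ has eigenvalues $\sigma_j^2$, with orthonormal eigenfunctions $u_j$. Draw $f$ from $q$ and write $f=\sum_j\xi_ju_j$. Then $\mathbb E\xi\xi^T=\Sigma:=\operatorname{diag}(\sigma_j^2)$. Let $y_i=f(x_i)\pm\frac12$ with independent fair signs, and put $\Phi_{ij}=u_j(x_i)$.

Given the inputs, the least mean squared error of a linear estimate of $\xi$ is $\operatorname{tr}(\Sigma^{-1}+4\Phi^T\Phi)^{-1}$. The trace of the inverse is convex and $\mathbb E\Phi^T\Phi=nI$. The hypothesis therefore implies

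$$\sum_j\frac{\sigma_j^2}{1+4n\sigma_j^2}\le\frac A{\sqrt n}\qquad\text{for all }n\ge1.$$

Take $n=4^i$. Each $\sigma_j\ge2^{-i-1}$ contributes at least $1/(8n)$, so there are at most $8A2^i$ such values. Those in $[2^{-i-1},2^{-i})$ thus sum to at most $8A$. Sum over $0\le i\le\lceil\log_2|\mathcal F|\rceil$. The remaining singular values sum to at most $1/2$, and we obtain

$$\sum_j\sigma_j\le\gamma:=9A\log_2(4|\mathcal F|).$$

We now use the dual formula for the factorization norm $\gamma_2$ [13]. It states that if $\operatorname{diag}(a)Z\operatorname{diag}(b)$ has trace norm at most $\gamma$ for all unit vectors $a,b$, then $Z_{ij}=\langle r_i,s_j\rangle$ for vectors with $\|r_i\|\le1$ and $\|s_j\|\le\gamma$.

Put $F(x)=(f(x))_{f\in\mathcal F}$, and apply this formula to the matrix $(f(x))$ on any finite subset of $\mathcal X$. The Gram matrix $\Gamma$ of the vectors $r_f$ has diagonal at most $1$ and satisfies $F(x)F(x)^T\preceq\gamma^2\Gamma$ on that subset. By compactness, one such $\Gamma$ works for all $x\in\mathcal X$. Define

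$$\varphi(x)=\gamma^{-1}(\Gamma^{1/2})^{\dagger}F(x).$$

Then $\|\varphi\|\le1$ and $F=\gamma\Gamma^{1/2}\varphi$. So each $f\in\mathcal F$ equals $\langle\theta_f,\varphi\rangle$ with $\|\theta_f\|\le\gamma$.

Use the kernel $\langle\varphi(x),\varphi(x')\rangle$. For $\lambda n\ge1$, Lemma 1 with $m=0$ bounds the risk of KRR by $C(\lambda\gamma^2+\frac1{\lambda n})$. If $n\ge\gamma^2$, take $\lambda=1/(\gamma\sqrt n)$ to get $C\gamma/\sqrt n$. Otherwise take $\lambda=1$. The predictor is then bounded by $1$, and its risk is at most $4\le4\gamma/\sqrt n$. ∎

### E Proof of Theorem 5

**Part (a).** For each $k\ge2$, take a system $(e_\ell)$ from Lemma 4 on a set $V_k$, with $R\ge k$. Let $\mathcal X$ be the disjoint union of the $V_k$, and let $\mathcal F$ consist of all the indicators $\mathbf 1_{e_\ell}$.

For a Mercer kernel and any $\lambda$, choose $k\ge4096/\lambda$. By (3), Lemma 4 applies to $f_{\mathbf z}/2$ on $V_k$ with $U=\{0\}$. So the worst-case risk is at least $1/256$, and no Mercer kernel learns $\mathcal F$.

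Our symmetric kernel uses the fact that graphs without short cycles look locally like trees, as in [6]. On $V_k$ put

$$K_k(w,x)=\frac1{1+\operatorname{dist}(w,x)},$$

where distance is taken in the incidence graph of $(e_\ell)$ and $1/\infty=0$. Choose $\delta_k\in(0,1)$ so that every principal submatrix of $K_k+\delta_kI$ is nonsingular. Let $K=\frac12(K_k+\delta_kI)$ on $V_k$, and $K=0$ between different parts. Since $Q$ is additive over the parts, it suffices to consider measures on one $V_k$.

Fix an integer $s\ge1$, let $4k\ge s^3$, and let $\nu$ have $\|\nu\|\le1$ and at most $s$ support points in $V_k$. Among these points and the vertex $\ell$, join each pair at distance at most $s$ by a shortest path. The union has at most $s^3$ edges, so it is a forest. Its metric $\operatorname{dist}'$ agrees with $\operatorname{dist}$ on the joined pairs, and both exceed $s$ on the other pairs.

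For $0<\theta<1$, keep each edge of the forest independently with probability $\theta$. Then $\theta^{\operatorname{dist}'}$ is the probability of being connected, so it is a Mercer kernel with unit diagonal. On the support of $\nu$, $\operatorname{dist}'(\ell,x)$ equals $1$ for $x\in e_\ell$ and is at least $3$ otherwise. The Cauchy–Schwarz inequality gives

$$\theta^2\big(|\nu(e_\ell)|-\theta^2\big)_+^2\le\Big(\sum_x\nu_x\theta^{\operatorname{dist}'(\ell,x)}\Big)^2\le\sum_{w,x}\nu_w\nu_x\theta^{\operatorname{dist}'(w,x)}.$$

Integrating over $\theta\in(0,1)$ yields

$$\tfrac8{105}|\nu(e_\ell)|^{7/2}\le\nu^TK_k\nu+1/s.$$

Now let $0<\|\mu\|\le1$. Draw $s$ independent points from $|\mu|/\|\mu\|$, and let $\nu$ give each draw the mass $\|\mu\|/s$ with the sign of $\mu$. Then $\mathbb E\nu=\mu$ and $\mathbb E\,\nu^TK_k\nu\le\mu^TK_k\mu+2/s$. By Jensen's inequality,

$$\tfrac8{105}|\mu(e_\ell)|^{7/2}\le2Q(\mu)+3/s.$$

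On each of the finitely many parts with $4k<s^3$, nonsingularity gives $Q(\mu)>0$ for $\mu\ne0$. Compactness then gives $Q(\mu)\ge c_s\|\mu\|^2$ on these parts, for some $c_s>0$. Thus $\frac8{105}\omega(0+)^{7/2}\le3/s$ for every $s$, and $K$ learns $\mathcal F$ by Theorem 2.

**Part (b).** For the step kernel, $K\mu(w)=\mu([w,1])$. Splitting $[a,1]^2$ along its diagonal gives

$$\mu([a,1])^2=2\int_{[a,1]}K\mu\,d\mu-\sum_{w\ge a}\mu(\{w\})^2\le2Q(\mu).$$

Now let $K$ be symmetric, and fix $s\ge1$ and $\delta>0$. By Ramsey's theorem, there are $2s$ points on which all off-diagonal values of $K$ are within $\delta$ of one constant in $[-1,1]$. Give mass $1/(2s)$ to each of the upper $s$ points and $-1/(2s)$ to each of the others. The total mass is zero, so $|K\mu|\le\delta+1/s$ on the support. One threshold has $\mu(f)=1/2$. Hence $\omega(0+)\ge1/2$.

**Part (c).** The product Ramsey theorem [10] states that every finite coloring of the $2\times2$ subgrids of a large enough grid is constant on some $2s\times2s$ subgrid. Color each $2\times2$ subgrid by its $4\times4$ kernel matrix, rounded to precision $\delta$. On the resulting subgrid, whenever $w$ and $x$ differ in both coordinates, $K(w,x)$ is within $\delta$ of a constant in $[-1,1]$ that depends only on which open quadrant at $w$ contains $x$.

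Label the coordinates of the subgrid $-s,\dots,-1,1,\dots,s$. Let $\mu$ give mass $\operatorname{sign}(ab)/(4s)$ to each point $(a,b)$ with $|a|+|b|=s+1$. This is a discrete form of the non-uniqueness in the Dirichlet problem for the wave equation [11].

Consider a support point $w=(a,b)$ with $a,b>0$; the other cases follow by reflection. Its open northeast quadrant contains no support point. The masses in its northwest quadrant cancel in pairs, as do those in its southeast quadrant. Its row and column together contain three support points, of total mass $-1/(4s)$. Since $\mu$ has total mass zero, the southwest quadrant has mass $1/(4s)$.

It follows that $|K\mu(w)|\le\delta+1/s$, and so $Q(\mu)\le\delta+1/s$. The quadrant of points with both labels positive has mass $1/4$. Letting $\delta\to0$ and $s\to\infty$ gives $\omega(0+)\ge1/4$. ∎
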